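# Packet Size and the Capacity of Erasure Line Networks in Finite Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient capacity results for multi-hop networks usually come from queueing models, in which acknowledgments or coding headers are free. We study the Shannon capacity when every bit is counted. A line of $k\ge2$ links carries $b$-bit packets for $t$ slots. Erasures are i.i.d. across links and slots, there is no feedback, and the relays may perform arbitrary causal operations. For large $\tau=t/k$ and a fixed error probability below $1/2$, we determine the gap to the asymptotic capacity for all $k$ and $b$, up to a factor $O(\sqrt{\log t})$. On long paths, as packets grow, the gap passes from $\tau^{-1/3}$ through $(b\tau)^{-1/4}$ to the queueing value $\tau^{-1/2}$. For $b=\tau^{o(1)}$ and $t\ge k\log^3k$, we also determine the logarithmic factor and, for every $k$, the leading constant up to a factor $1+1/(2b)$. The second-order term is thus asymptotically exact when $b\to\infty$ in this range.

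## I. Introduction

Information theory and queueing theory agree on the capacity of a multi-hop path when time is unlimited. If each link delivers a packet with probability $r$ in each slot, then the path carries $r$ packets per slot. For a single link they also agree in finite time $t$, where the loss has order $t^{-1/2}$ and its constant is given by the channel dispersion [2]. For a path, the finite time answer is well understood only on the queueing side.

Ciucu *et al.* [1] posed the capacity problem for a finite time $t$ and a finite number of hops $k$, with a view to a network information theory that accounts for delay. They describe each link by an impulse-response and compose the links by $(\min,+)$ convolution. For independent erasures their bound gives a loss $O(\sqrt{\log\tau/\tau})$, where $\tau=t/k$. The true order for such queues is $\tau^{-1/2}$ (see Glynn and Whitt [3] and Seppäläinen [4]).

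A queue, however, relies on acknowledgments. Random linear coding reproduces its performance without them [5]–[7], provided that the receiver learns the coding coefficients or the erasure locations [8]. This is protocol information in the sense of Gallager [9], and it is commonly neglected by assuming long packets.

Less is known when this information is counted. Niesen *et al.* [10] restrict the relays to blocks of a given length, but allow unlimited end-to-end time. Fong and Tan [11] give non-matching second-order bounds for a Gaussian relay channel. Work on information velocity concerns the speed of a message along a line [12], [13], or of a stream over links with acknowledgments [14]. We know of no published result that gives the leading constant of the finite time loss of an erasure line without feedback, or its dependence on the packet size $b$.

For a line with i.i.d. erasures, no feedback, and a fixed error probability $\varepsilon$, this paper makes three contributions.

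- **C1.** It shows that, for $\varepsilon<1/2$ and large $\tau$, the loss in packets per slot lies between $cG$ and $KG\sqrt{\log t}$, where
$$G=\tau^{-1/2}+\min\left\{\tau^{-1/3},\ (b\tau)^{-1/4},\ k/b\right\}.\tag{1}$$
The constants depend only on $r$ and $\varepsilon$. For $k\ge\sqrt\tau$ there are three regimes, separated by $b=\tau^{1/3}$ and $b=\tau$. On such paths, no code matches the order of the queueing model unless packets have $\Omega(t/k)$ bits.

- **C2.** It determines the leading constant when $t\to\infty$, $t\ge k\log^3k$ and $b=\tau^{o(1)}$. Up to a factor between $1-o(1)$ and $1+1/(2b)+o(1)$, the loss is
$$\alpha_{k-1}\left(\frac{2r^2(1-r)\log\tau}{3t}\right)^{1/3},\qquad \alpha_0=0,\quad \alpha_i^2(\alpha_i-\alpha_{i-1})=1.\tag{2}$$

- **C3.** It derives from C1, up to logarithmic factors, the time scale at which a long multi-hop path overtakes a slightly slower direct link.

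The converses rest on the following observation. A relay's output must either lag behind its input, or reveal the erasure pattern, or show that the relay can reconstruct the erased packets. The first option costs time. The second costs bits, which add up over hops. The third costs redundancy on the incoming link.

To quantify these costs we borrow three tools: EXIT functions [15], the comparison with a slightly worse channel due to Pinsker and Sahai [16], and conditioning on correct decoding as in Tyagi and Watanabe [17]. The code behind C2 protects the bits of a packet unequally, an idea familiar from priority encoding [18].

Section II defines the model and relates it to the queueing model. Section III develops the tools for the converses, and Section IV proves the capacity bounds. Section V gives the routing application and Section VI concludes.

## II. On the Limitations of the Queueing Model

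### A. Capacity in finite time

The nodes are $0,1,\dots,k$, with $k\ge2$, and link $j$ joins node $j-1$ to node $j$. In slot $s\in\{1,\dots,t\}$ the input of link $j$ is a packet $X_{j,s}\in\{0,1\}^b$. The link states $R_{j,s}$ are i.i.d. Bernoulli variables with mean $r\in(0,1)$. The output $Y_{j,s}$ is $X_{j,s}$ if $R_{j,s}=1$, and an erasure symbol otherwise.

Node $0$ holds a message $M$, uniform on $N$ values and independent of the states. A relay's packet in slot $s$ is any function of what it has received up to and including slot $s$. Node $k$ outputs an estimate $\hat M$ after slot $t$. The *transient capacity* $\lambda_t$ is the largest value of $(\log_2N)/(bt)$ among codes with $\mathbb P(\hat M\ne M)\le\varepsilon$. Shared randomness does not change $\lambda_t$, since one can fix its best realization.

Logarithms are natural unless indicated, and we write
$$\tau=t/k,\qquad v=r(1-r),\qquad B=b\log2 .$$
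The positive constants $c,K,\tau_0$ depend only on $r$ and $\varepsilon$, and $c,K$ may change from line to line. A *bit plane* is a fixed bit position in all packets of a link.

### B. The convolution as a cut-set bound

Let $S_j(s,u)$ count the deliveries on link $j$ in $(s,u]$. With acknowledgments, a saturated source delivers
$$D(t)=S_1*\dots*S_k(0,t)=\min_{0=u_0\le\dots\le u_k=t}\ \sum_{j=1}^kS_j(u_{j-1},u_j)$$
packets [1]. By a standard cut-set argument, this quantity also limits every code.

**Lemma 1.** *If $\varepsilon<1/2$ and $\tau\ge\tau_0$, then $r-\lambda_t\ge c\tau^{-1/2}$.*

*Proof.* Fix the states and the times $u_j$. By induction on $j$, the packets delivered on the links $i\le j$ during the respective intervals $(u_{i-1},u_i]$ determine the output of link $j$ up to time $u_j$. Given the states, $\hat M$ therefore takes at most $2^{bD(t)}$ values. Hence, for every $x$,
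$$1-\varepsilon\le \mathbb P(D(t)>x)+2^{bx}/N .$$
It suffices to show that $D(t)\le rt-c\sqrt{kt}$ with probability at least $(\varepsilon+1/2)/2$.

Split $(0,t]$ into $\lfloor k/2\rfloor$ intervals of length at least $\tau$. In the $i$th interval use whichever of the links $2i-1$ and $2i$ delivers less. This bounds $D(t)$ by a sum of independent terms, with total mean at most $rt-c\sqrt{kt}$ and total variance at most $2vt$. Chebyshev's inequality proves the claim when $k$ exceeds a constant. For the remaining $k$, apply the central limit theorem to $D(t)\le S_1(0,t)$. $\square$

This bound treats the states as known to all nodes. The next section accounts for the fact that they are not.

## III. An Information Calculus for Finite Time Capacity

### A. Loss and backlog

Fix a deterministic code with error probability at most $\varepsilon$, and let $\Delta=rt-(\log N)/B$. Put
$$\mathbb Q=\mathbb P(\,\cdot\mid\hat M=M),\qquad \kappa=-\log(1-\varepsilon),$$
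so that $\mathbb Q\le e^\kappa\mathbb P$. In the converse proofs, entropies and expectations refer to $\mathbb Q$ unless stated otherwise.

Divide time into windows $(wn,(w+1)n]$, for $0\le w<W=\lfloor t/n\rfloor$. In a given window we use the following notation.

- $X_j,Y_j,R_j$ are the vectors of inputs, outputs and states of link $j$, and $|R_j|$ is the number of deliveries.
- $U_j$ consists of the outputs of links $j,\dots,k$ before the window.
- $\mathcal H_j$ consists of $M$, all states before the window, and $R_1,\dots,R_{j-1}$. It determines $X_j$ and every $U_l$.
- $\kappa_w$ is the conditional relative entropy of $(R_1,\dots,R_k)$ given $\mathcal H_1$, under $\mathbb Q$ with respect to $\mathbb P$.

The chain rule and Pinsker's inequality give
$$\sum_w\kappa_w\le\kappa,\qquad I(\mathcal H_j;R_j,\dots,R_k)\le\kappa_w,\qquad \sum_{i\le n}\big(\mathbb Q(R_{j,i}=1)-r\big)^2\le\kappa_w .\tag{3}$$
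In particular $\mathbb E|R_j|\le rn+\sqrt{n\kappa_w}$. Define
$$g_j(w)=rwn-\frac{\log N-H(M|U_j)}{B},\qquad d_j(w)=g_j(w+1)-g_j(w)+\zeta_w,$$
where $\zeta_w=\sqrt{n\kappa_w}+3\kappa_w$. Note that $\sum_w\zeta_w\le K\sqrt t$.

The quantity $d_j$ measures the capacity that link $j$ wastes in the window. For $j<l$,
$$g_l-g_j=I(M;U_j|U_l)/B\ge0$$
is the backlog of information between the two links.

**Lemma 2.** *In every window, $d_j\ge0$ and*
$$I(M;Y_j|U_j)\ge B(rn-d_j),\tag{4}$$
$$H(Y_j|U_j,R_j)\ge B(\mathbb E|R_j|-d_j),\qquad H(Y_j|M,U_j,R_j)\le Bd_j .\tag{5}$$
*Moreover, with $\bar\Delta=\Delta+K\sqrt t$ for a suitable $K\ge1$,*
$$g_j(w)\le\bar\Delta,\qquad g_k(w)-g_1(w)\le\bar\Delta,\qquad \sum_wd_j(w)\le\bar\Delta .\tag{6}$$

*Proof.* The outputs $Y_{j+1},\dots,Y_k$ are functions of $U_j$, $Y_j$ and the downstream states. By (3),
$$B(rn-d_j+\zeta_w)=I(M;Y_j,\dots,Y_k|U_j)\le I(M;Y_j|U_j)+\kappa_w,$$
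which gives (4). Since $I(M;R_j|U_j)\le\kappa_w$ and $3B\ge2$, it also gives
$$H(Y_j|U_j,R_j)-H(Y_j|M,U_j,R_j)\ge B(\mathbb E|R_j|-d_j).$$
The first entropy is at most $B\,\mathbb E|R_j|$. This proves (5) and $d_j\ge0$.

Under $\mathbb Q$ the complete output of link $k$ determines $M$. Applying (3) to the single interval $(wn,t]$ yields
$$H(M|U_k)\le\kappa+B\big(r(t-wn)+\sqrt{t\kappa}\big),$$
so $g_j(w)\le g_k(w)\le\Delta+K\sqrt t$. Also $H(M)\ge\log N-\kappa$ and $d_j\ge0$, so $g_j(w)\ge-K\sqrt t$. These bounds imply (6). $\square$

We also need the continuity of conditional entropy. Suppose that two laws of $(V,T)$ are within total variation distance $a$, and that $V$ takes at most $e^A$ values, where $A\ge\log2$. Then
$$|H(V|T)-H'(V|T)|\le KA\sqrt a .\tag{7}$$
This is trivial for $a>1/2$. Otherwise use the code length $-\log\big((1-a)P(V|T)+ae^{-A}\big)$, where $P$ is the first law. It lies in $[0,A+\log(1/a)]$. Its mean is at most $H(V|T)+2a$ under the first law, and at least $H'(V|T)$ under the second. This bounds $H'-H$, and (7) follows by symmetry.

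### B. Waiting, signalling, or decoding

Fix a window, a link $j$, a prefix length $s\le n$, and $\eta\in[0,r/2]^s$. Define a law $\mathbb P_\eta$ as follows. The variable $\mathcal H_j$ keeps its law under $\mathbb Q$. The states of links $j,\dots,k$ in the window are drawn independently of it and of each other. They have mean $r$, except that $R_{j,i}$ has mean $r-\eta_i$ for $i\le s$. We write $I_\eta$ for mutual information under $\mathbb P_\eta$. Up to the end of the window,
$$D(\mathbb Q\|\mathbb P_0)\le\kappa_w .\tag{8}$$

Let $C\subseteq\{1,\dots,s\}$ contain each $i$ independently with probability $r-\eta_i$, and define
$$\phi_i(\eta)=\frac1B\,\mathbb E_C\,H\big(X_{j,i}\mid U_j,X_{j,C\setminus\{i\}}\big)\in[0,1].$$
This is the fraction of packet $i$ that cannot be reconstructed from the other deliveries up to slot $s$.

**Lemma 3.** *Let $l>j$, and let $Z$ consist of the first $s$ outputs of link $l$ in the window. Then*
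$$\sum_{i\le s}(r-\eta_i)\phi_i(\eta)\le(g_l-g_j)+\left(rs-\frac{I_\eta(M;Z|U_l)}B\right)+Kn\left(\frac{I_\eta(R_j;Z|\mathcal H_j)}n\right)^{1/4}.$$

*Proof.* Work under $\mathbb P_\eta$, drop the index $j$, and let $Y$ consist of the first $s$ outputs of link $j$. The variables $\mathcal H$, $(U,Y)$, $Z$ form a Markov chain in this order. Therefore
$$\begin{aligned}I(\mathcal H;Y|U,Z)&=I(\mathcal H;Y|U)-I(\mathcal H;Z|U)\\&\le rsB-I(M;Z|U)\\&\le rsB-I(M;Z|U_l)+B(g_l-g_j).\end{aligned}$$
With $T_i=(U,Z,Y_1,\dots,Y_{i-1})$, the chain rule gives
$$I(\mathcal H;Y|U,Z)\ge\sum_{i\le s}(r-\eta_i)\,H(X_i|T_i,R_i=1).$$

We now pass from delivered to erased packets. Let $a_i=I(R_i;X_i,T_i)$. Since $R_i$ is independent of $(\mathcal H,R_1,\dots,R_{i-1})$,
$$a_i\le I(R_i;Z|\mathcal H,R_1,\dots,R_{i-1}),\qquad\text{so}\qquad\sum_ia_i\le I(R;Z|\mathcal H).$$
By Pinsker's inequality, the laws of $(X_i,T_i)$ given $R_i=0$ and given $R_i=1$ are within distance $K\sqrt{a_i}$. By (7) and the Markov property,
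$$H(X_i|T_i,R_i=1)+KBa_i^{1/4}\ge H(X_i|T_i,R_i=0)\ge H(X_i|U,Y,R_i=0)=B\phi_i .$$
Summing over $i$ and applying Jensen's inequality completes the proof. $\square$

The last mutual information in Lemma 3 is not divided by $B$. The dependence on the packet size comes from this term.

### C. The redundancy of a decodable stream

The next lemma relates the $\phi_i$ to the waste $d_j$. It is a form of the area theorem for EXIT functions [15] that remains valid under $\mathbb Q$.

**Lemma 4.** *There are polynomials $\Psi_s$ on $[0,r/2]^s$, for $0\le s\le n$, such that $\Psi_0=0$, $\Psi_n(0)\le d_j$, and*
$$\Psi_{s+1}(\eta,y)\ge\Psi_s(\eta)+y\big(1-\sqrt{\kappa_w}/r\big),\tag{9}$$
$$0\le\partial_i\Psi_s(\eta)\le\phi_i(\eta)+K\kappa_w^{1/4}.\tag{10}$$

*Proof.* Let $C'$ contain each $i\le s$ independently with probability $1-\eta_i/r$, and set
$$\Psi_s(\eta)=\sum_{i\le s}\mathbb Q(R_{j,i}=1)-\frac1B\,\mathbb E_{C'}H(Y_{j,C'}|U_j,R_j).$$
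By (5), $\Psi_n(0)\le d_j$. Including slot $s+1$ in $C'$ adds at most $B\,\mathbb Q(R_{j,s+1}=1)$ to the entropy. Together with (3), this gives (9). Next,
$$\partial_i\Psi_s(\eta)=\frac1{rB}\,\mathbb E_{C'}H\big(Y_{j,i}\mid U_j,R_j,Y_{j,C'\setminus\{i\}}\big).$$
If this entropy is evaluated under $\mathbb P_0$, the right side equals $\phi_i(\eta)$. Indeed, $R_j$ is then independent of $(X_j,U_j)$, and the delivered slots in $C'$ have the law of $C$. Now (7) and (8) give (10). $\square$

## IV. Capacity Bounds

### A. Arbitrary packet sizes

To operate within $x$ of capacity, a block code needs about $x^{-2}$ slots. If only every $m$th node decodes, then waiting for blocks costs a fraction $1/(x^2m\tau)$ of the time. The other nodes must report their erasure patterns, which takes a fraction of about $(m-1)/b$ of each packet. Balancing these costs suggests (1). The following theorem shows that no code has a smaller order of loss.

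**Theorem 1 (Capacity Bounds, Arbitrary Packets).** *Fix $r\in(0,1)$ and $\varepsilon\in(0,1/2)$. For all $k\ge2$, $b\ge1$ and $t\ge\tau_0k$,*
$$cG\le r-\lambda_t\le KG\sqrt{\log t}.$$

*Proof of the converse.* Let $x=\bar\Delta/t$. By Lemma 1, $t^{-1/2}\le x\le K\Delta/t$, and it suffices to bound $x$ below by a constant times the minimum in (1). Let $\sigma>0$ be a small constant, chosen below, and put
$$n=\lfloor\sigma^4/x^2\rfloor,\qquad m=\lceil bx/\sigma\rceil .$$
If $n=0$, then $x>\sigma^2$ and we are done. If $m\ge k$, then $x\ge\sigma k/(2b)$ and we are done. If $mx\tau>\sigma n$, then $mx^3\tau\ge\sigma^5/2$. Since $m\le\max\{1,2bx/\sigma\}$, this gives $x\ge c\min\{\tau^{-1/3},(b\tau)^{-1/4}\}$.

It remains to exclude the case $n\ge1$, $m<k$ and $mx\tau\le\sigma n$. Here the constants $K$ will not depend on $\sigma$.

Among the first $k-1$ links take at least $k/(4m)$ disjoint segments $\{l-m,\dots,l-1\}$. For each segment, the chain rule, (3) and (5) give
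$$\sum_{j=l-m}^{l-1}I(R_j;Y_l|\mathcal H_j)=I(R_{l-m},\dots,R_{l-1};Y_l|\mathcal H_{l-m})\le\kappa_w+Bd_l .\tag{11}$$
Thus the waste of link $l$ pays for what it reveals about all $m$ erasure patterns.

Choose a window, a segment, and a link $j$ in that segment uniformly at random. By (3), (6) and (11), the five nonnegative quantities
$$\kappa_w,\qquad d_j,\qquad d_l,\qquad g_l-g_j,\qquad I(R_j;Y_l|\mathcal H_j)$$
have respective means at most
$$2\kappa\sigma^4,\qquad2\sigma^2\sqrt n,\qquad2\sigma^2\sqrt n,\qquad4\sigma n,\qquad K\sigma n .$$
By Markov's inequality we can fix a choice for which each is at most six times its bound.

Apply Lemma 3 with $s=n$ and $\eta=0$. By (7) and (8), replacing $\mathbb P_0$ by $\mathbb Q$ changes the two mutual informations there by at most $KnB\kappa_w^{1/4}$ and $Kn\kappa_w^{1/4}$, respectively. Using (4) for link $l$, we obtain $\sum_i\phi_i(0)\le K\sigma^{1/4}n$.

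Now let $\eta=(y,\dots,y)$ with $0\le y\le\sigma/\sqrt n$. By Pinsker's inequality the law of $C$ moves by at most $K\sigma$ in total variation, so $\phi_i(\eta)\le\phi_i(0)+K\sigma$. For small $\sigma$, (10) therefore gives $\sum_i\partial_i\Psi_n(\eta)\le n/4$ for all these $y$. Also, (9) gives $\Psi_n(\eta)\ge3yn/4$. Taking $y=\sigma/\sqrt n$, we find
$$d_j\ge\Psi_n(0)\ge\sigma\sqrt n/2 .$$
This contradicts $d_j\le12\sigma^2\sqrt n$ when $\sigma<1/24$. $\square$

*Proof of achievability.* Let $y=G\sqrt{\log t}$. We may assume that $y$ is below a small constant, since otherwise the bound is trivial. Put
$$m=\min\{k,\lceil yb\rceil,\lfloor1/y\rfloor\},\qquad n_0=\lceil G^{-2}\rceil,\qquad h=\lceil8yn/r\rceil,$$
where $n\in[n_0,2n_0]$ is chosen below. Then $h\le n$ and $y^2n\ge\log t$. By Hoeffding's inequality, with probability at least $1-t^{-5}$, every link delivers at least $rs-2yn$ packets in every interval of $s\le n$ slots. Condition on states with this property.

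Split the path into $\lceil k/m\rceil$ segments of at most $m$ links. Only the last node of a segment decodes the payload.

*Headers.* Each interior node of a segment is assigned $\lceil2/r\rceil$ bit planes, on which it reports its incoming erasure pattern to the last node. The pattern is cut into blocks of $h$ bits. A block crosses each link in $h$ slots as random binary linear combinations, and is decoded at the next node. At least $3h/2$ combinations arrive, so this fails with probability at most $2^{-h/2}\le t^{-5}$. The headers occupy a fraction at most $Ky$ of a packet. In a segment of $m'$ links, the last node learns each state within $(m'+1)h$ slots.

*Payloads.* A generation consists of $\lfloor rn-K_1yn\rfloor$ payloads, for a large constant $K_1$. Each link serves it for $n$ consecutive slots, starting $h$ slots after the preceding link of the segment. In each slot a node sends a uniformly random binary combination of the payloads that it holds for this generation. The last node knows the resulting linear map from the headers. It can decode unless some nonzero binary vector is mapped to zero.

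Fix such a vector as the input, and measure time on each link from the start of its service. Let $s_0=0$, and let $s_i$ be the first slot after $(s_{i-1}-h)^+$ in which link $i$ delivers a one. The bits sent after slot $(s_{i-1}-h)^+$ are independent and fair. Hence the numbers $Z_i$ of zeros delivered from then until $s_i$ are dominated by independent geometric variables.

With $q_i=r(s_i-h)^+$, the delivery bound gives $Z_i+1\ge rs_i-q_{i-1}-2yn$. By the choice of $h$, this implies $q_i\le q_{i-1}+Z_i$. If link $i$ delivers no such one before its service ends, then $Z_i\ge rn-q_{i-1}-2yn$. The vector is therefore lost only if
$$\sum_iZ_i\ge z:=\lceil rn-2yn\rceil .$$
This has probability at most $2^{-z}(z+m)^m$, and $m\log(z+m)\le Kyn$. For large $K_1$, a union bound over the vectors leaves a failure probability of at most $t^{-5}$. There are at most $t^3$ header and payload decodings, so the total error probability is below $\varepsilon$.

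*Timing.* Launching a generation every $n$ slots, we deliver $p$ generations by time
$$pn+(\lceil k/m\rceil-1)n+2kh .$$
The last term is at most $Kyt$, because $G^2\tau\ge1$. The middle term vanishes if $m=k$, and is otherwise at most $Kt/(G^2m\tau)$. If $m=\lfloor1/y\rfloor$, this is at most $Kyt$. If $m=\lceil yb\rceil<k$, then $k/b>G$, so $G^3\tau\ge1$ or $G^4b\tau\ge1$. In both cases $G^3m\tau\ge1$, and the term is again at most $Kyt$.

A time $t'=(1-Ky)t\ge n_0$ thus remains for the generations. Choose $p=\lfloor t'/n_0\rfloor$ and $n=\lfloor t'/p\rfloor$. Then $n\in[n_0,2n_0]$ and $pn\ge(1-Ky)t$, so the rate is at least $r-Ky$. $\square$

### B. Short packets

We now let $\tau\to\infty$ with $b=\tau^{o(1)}$, which includes every fixed packet size. Define
$$\delta=(\log\tau/\tau)^{1/3},\qquad\ell=\tau\delta,\qquad\Gamma^*=\tfrac8{27}\,rv\log\tau .$$
Here $\delta$ is the scale of the rate loss and $\ell$ is the scale of a relay's backlog. In this subsection $\gamma\in(0,1/24)$ is fixed, and is sent to zero at the end. Constants and $o(\cdot)$ terms may depend on $\gamma$, but are uniform over $k$, links and windows.

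The main step is a tradeoff for a single relay: a backlog $\Lambda$ forces a rate loss of about $\sqrt{\Gamma^*/\Lambda}$ on the incoming link. Take $n=\lceil\tau^{2/3}\log\tau\rceil$, so that $\ell=o(n)$. For $j<k$, call the pair $(j,w)$ *regular* if
$$\kappa_w\le\tau^{-1/3+\gamma}\qquad\text{and}\qquad d_{j+1}(w)\le n\tau^{-1/3+\gamma}.$$

**Lemma 5.** *If $(j,w)$ is regular and $g_{j+1}(w)-g_j(w)\le\Lambda$, where $\Lambda=\Theta(\ell)$, then*
$$d_j(w)\ge(1-o(1))\,n\sqrt{(1-12\gamma)\Gamma^*/\Lambda}.$$

*Proof.* Let $\rho^2=2v(1/3-4\gamma)\log\tau$. Fix $s\le n$ and $\eta\in[0,\tau^{-1/4}]^s$ with $\|\eta\|_2\le\rho$. Let $Z$ and $R'$ consist of the first $s$ outputs and states of link $j+1$, and let $U'=U_{j+1}$.

*Step 1: link $j+1$ stays nearly fully used under $\mathbb P_\eta$.* Put
$$\xi=\log\frac{\mathbb Q(M|U',Z)}{\mathbb Q(M|U')},$$
with conditional laws on $\mathbb Q$-null events chosen arbitrarily. As in Lemma 2, the last $n-s$ slots carry at most $B(r(n-s)+K\sqrt n)$ information about $M$. By (4),
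$$\mathbb E\xi\ge B(rs-d_{j+1}-K\sqrt n).$$
For the upper tail, write
$$\xi\le\log\frac{\mathbb Q(M|U',R')}{\mathbb Q(M|U')}+\big(-\log\mathbb Q(Z|U',R')-B|R'|\big)+B|R'| .$$
The first term has mean at most $\kappa_w$, and its negative part has mean at most $1$. The exponential of the second term has mean at most $1$. Finally, $\mathbb E\big||R'|-rs\big|\le e^\kappa\sqrt n$. Hence $\mathbb E(\xi-rsB)^+\le KB\sqrt n$, and so
$$\mathbb E(rsB-\xi)^+\le KB(d_{j+1}+\sqrt n).$$

Let $\mathcal A=\{\xi<rsB-n\tau^{-\gamma}\}$. Markov's inequality gives $\mathbb Q(\mathcal A)\le KB\tau^{-1/3+2\gamma}$. Relative entropy dominates the squared Hellinger distance, so (8) gives
$$\mathbb P_0(\mathcal A)\le2\mathbb Q(\mathcal A)+2\kappa_w\le\tau^{-1/3+3\gamma}.$$
A Taylor expansion in each slot shows that
$$\log\mathbb E_{\mathbb P_0}\left(\frac{d\mathbb P_\eta}{d\mathbb P_0}\right)^{1+\gamma}\le(1+o(1))\,\gamma(1+\gamma)\frac{\rho^2}{2v}.$$
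Hölder's inequality then yields $\mathbb P_\eta(\mathcal A)\le\tau^{-\gamma^2/2}$.

The pair $(M,U')$ has the same law under $\mathbb P_\eta$ and $\mathbb Q$. Using the average of $\mathbb Q(\cdot|U',Z)$ and $\mathbb Q(\cdot|U')$ as a trial posterior gives $I_\eta(M;Z|U')\ge\mathbb E_{\mathbb P_\eta}\xi^+-\log2$. Consequently
$$rsB-I_\eta(M;Z|U')\le n\tau^{-\gamma}+nB\tau^{-\gamma^2/2}+\log2\le n\tau^{-\gamma^2/3}.\tag{12}$$

*Step 2: a gradient bound.* We have
$$I_\eta(R_j;Z|\mathcal H_j)=I_\eta(\mathcal H_{j+1};Z|U')-I_\eta(\mathcal H_j;Z|U')\le rsB-I_\eta(M;Z|U').$$
By (12), the last two terms in Lemma 3, with $l=j+1$, are therefore $o(\ell)$. So is $n\kappa_w^{1/4}$. By (10), there is a number $\mu=(1+o(1))\Lambda/r$ such that, for all $s$ and $\eta$ as above,
$$\sum_{i\le s}\partial_i\Psi_s(\eta)\le\mu .\tag{13}$$

*Step 3: a penalized maximum.* Let $\theta=\rho/\sqrt{\mu+1}$, which is $\Theta(\delta)$ and hence below $\tau^{-1/4}$. Define
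$$\Omega_s=\max\left\{\Psi_s(\eta)-\sum_{i\le s}\frac{\eta_i^3}{3\theta^2}\ :\ \eta\in[0,\theta]^s,\ \|\eta\|_2\le\rho\right\}.$$
Any positive coordinate may be decreased without leaving the domain. A maximizer therefore satisfies $\eta_i^2\le\theta^2\partial_i\Psi_s(\eta)$ for every $i$. By (13),
$$\|\eta\|_2^2\le\theta^2\mu=\rho^2-\theta^2 .$$
Thus $(\eta,\theta)$ is feasible for $\Omega_{s+1}$, and (9) gives $\Omega_{s+1}\ge\Omega_s+(2/3-o(1))\theta$.

On the other hand, integrating (13) from $0$ to a maximizer gives $\Omega_n\le\Psi_n(0)+\theta\mu\le d_j+\theta\mu$. Since $\mu=o(n)$, we obtain $d_j\ge(2/3-o(1))\theta n$. The lemma follows from $\frac49r\rho^2=(1-12\gamma)\Gamma^*$. $\square$

It remains to distribute rate loss and backlog over time and hops. Recall the sequence in (2), which starts with $\alpha_1=1$, $\alpha_2\approx1.466$ and $\alpha_3\approx1.781$. The increments $\alp_i^3-\alp_{i-1}^3$ of its cubes lie in $[1,3]$ and tend to $3$. Hence $i\le\alpha_i^3\le3i$ and $\alpha_i^3\sim3i$.

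For parameters $\Gamma$ and $t'$, define
$$V_i(s)=\alpha_i(9\Gamma/4)^{1/3}(t'-s)^{2/3},\qquad\delta_i(s)=-V_i'(s),\qquad\ell_i(s)=V_i(s)-V_{i-1}(s).$$
The recursion for $\alpha_i$ says exactly that
$$\delta_i(s)^2\,\ell_i(s)=\Gamma .\tag{14}$$
If $\Gamma=\Theta(\log\tau)$, $\gamma k\le i\le2k$ and $\gamma t\le t'-s\le2t$, then $\delta_i(s)=\Theta(\delta)$ and $\ell_i(s)=\Theta(\ell)$. For $\Gamma=\Gamma^*$ and $t'=t$, the value $V_{k-1}(0)$ is
$$\Delta^*=\alpha_{k-1}\left(\tfrac23\,r^2(1-r)\,t^2\log\tau\right)^{1/3}=\Theta(t\delta).$$

**Theorem 2 (Capacity Bounds, Short Packets).** *Fix $r,\varepsilon\in(0,1)$. Let $t\to\infty$, where $k\ge2$ and $b\ge1$ may depend on $t$ and satisfy $k\log^3k\le t$ and $b=\tau^{o(1)}$. Then*
$$1-o(1)\le\frac{t(r-\lambda_t)}{\Delta^*}\le1+\frac1{2b}+o(1).$$
*The left inequality needs only $\tau\to\infty$ and $b=\tau^{o(1)}$.*

In particular, if $k$ and $b$ both tend to infinity in this range, then
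$$\lambda_t=r-(1+o(1))\left(2r^2(1-r)\,\frac kt\log\frac tk\right)^{1/3}.$$

*Proof of the converse.* We may assume that $\Delta\le\Delta^*$. By (3) and (6), each link then has only $o(W)$ irregular windows. Take $\Gamma=(1-12\gamma)\Gamma^*$ and $t'=t$.

Let $(j,w)$ be regular, with $wn\le(1-\gamma)t$, and let $\gamma k\le i\le k$. Evaluating $\delta_i$ and $\ell_i$ at $wn$, we have
$$\frac{d_j}n+\frac{\delta_i}{2\ell_i}(g_{j+1}-g_j)\ge\left(\frac32-o(1)\right)\delta_i .\tag{15}$$
Indeed, put $x=(g_{j+1}-g_j)/\ell_i$. The case $x\ge3$ is trivial. Otherwise apply Lemma 5 with $\Lambda=\max\{x,1/4\}\ell_i$, and use (14) and $x^{-1/2}+x/2\ge3/2$.

We sum (15) along a random path $(I_w,J_w)$. Let $I_0=k-1-\lfloor\gamma k\rfloor$, and let $J_0$ be uniform on $\{1,\dots,1+\lfloor\gamma k\rfloor\}$. In window $w$ the path moves from $(i,j)$ to $(i-1,j+1)$ with probability
$$p=\frac{n\delta_i}{2\ell_i}=o(1),$$
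and otherwise stays. Stop when $I_w<\gamma k$ or $wn>(1-\gamma)t$.

Before stopping, $J_w<k$. The process $I_w$ is independent of $J_0$, so each pair $(j,w)$ is visited with probability at most $1/(\gamma k)$. The expected number of irregular pairs visited is thus $o(W)$.

Consider $g_{J_w}(w)+V_{I_w}(wn)$. The expected increment of the first term is at least
$$(1-p)d_j+p(g_{j+1}-g_j)-\zeta_w .$$
That of the second is at least $-(1+o(1))n\delta_i-p\ell_i=-(3/2+o(1))n\delta_i$. By (15), their sum is at least $-o(n\delta)-\zeta_w$ at a regular pair. It is at least $-Kn\delta-\zeta_w$ at every pair. Since $g_j(0)\ge-K$, the expected value at the stopping time is at least $V_{I_0}(0)-o(t\delta)$.

At that time $g_{J_w}(w)\le\bar\Delta$ by (6). The bounds on $\alpha_i^3$ and its increments give
$$V_{I_w}(wn)\le(6\gamma)^{1/3}V_{k-1}(0),\qquad V_{I_0}(0)\ge(1-6\gamma)^{1/3}V_{k-1}(0).$$
Since $\sqrt t=o(t\delta)$, we conclude that
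$$\Delta\ge\left[(1-6\gamma)^{1/3}-(6\gamma)^{1/3}\right](1-12\gamma)^{1/3}\Delta^*-o(\Delta^*).$$
Letting $\gamma\to0$ proves the claim. $\square$

*Proof of achievability.* The code gives different bit planes different amounts of redundancy. A mild excess of erasures then stalls only a few planes, and the relay keeps forwarding data from the others.

*Step 1: the link code.* Split the $b$ planes as evenly as possible into $a_0=\min\{b,\lceil1/\gamma\rceil\}$ groups. Let $F_a$ be the fraction of planes in the first $a$ groups, and put
$$\omega=\frac32\sum_a(F_a-F_{a-1})\sqrt{F_a}.$$
The trapezoid rule for the concave function $\sqrt x$ gives $\omega\le1+\frac34\max_a(F_a-F_{a-1})$. Hence
$$\omega^{2/3}\le1+\frac1{2b}+\frac\gamma2 .\tag{16}$$

Take $\Gamma=(1+\gamma)\omega^2\Gamma^*$ and $t'=(1+\gamma)t$, and let $i(j)=k-j+\lfloor\gamma k\rfloor$. Use frames of $f=\lceil\tau^{2/3}\rceil$ slots, numbered $\nu=1,\dots,\bar\nu$, where $\bar\nu=\lfloor t/f\rfloor$. Note that $f=o(\ell)$ and $f\delta^2\to\infty$. Define
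$$\theta_{j,\nu}=\frac3{2\omega}\,\delta_{i(j)}\big((\nu-1)f\big)\quad(j<k),\qquad\theta_{k,\nu}=\frac3{2\omega}\,\gamma\delta .$$
These numbers are $\Theta(\delta)$ and nondecreasing in $\nu$.

At the start of frame $\nu$, each plane of group $a$ on link $j$ admits $\lfloor f(r-\theta_{j,\nu}\sqrt{F_a})\rfloor$ new bits. In each slot it sends a uniformly random binary combination of all the bits it has admitted. The planes of a group share their coefficients. Measured in packets, link $j$ admits at least $f(r-\frac23\omega\theta_{j,\nu})-1$ in the frame.

*Step 2: the undecoded backlog.* Fix a link and drop its index. Suppose that the equations received on a plane leave a solution space of dimension $d>0$. The next delivery then fails to reduce the dimension with probability $2^{-d}$. The number of such failures in one frame is dominated by a sum, over $d\ge1$, of independent geometric variables with these failure probabilities. This sum has a finite exponential moment.

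Subtract these sums, for all $a_0$ groups, from the number of deliveries in frame $\nu$, and call the result $N_\nu$. The $N_\nu$ are i.i.d. For $y=\Theta(\delta)$,
$$\log\mathbb E\,e^{y(rf-N_\nu)}\le(1+o(1))\frac{vfy^2}2+Ky=(1+o(1))\frac{vfy^2}2 .\tag{17}$$
The dimension for group $a$ after frame $\nu$ is at most
$$Q_{a,\nu}=\big(Q_{a,\nu-1}+f(r-\theta_\nu\sqrt{F_a})-N_\nu\big)^+,\qquad Q_{a,0}=0 .$$

At the end of frame $\nu$, let $T_a$ be the number of frames since $Q_a$ was last zero, and put $T_{a_0+1}=0$. The queues decrease in $a$, so $x_a=T_a-T_{a+1}\ge0$. The undecoded data, in packets, is at most
$$L(\nu)=rf\sum_a(F_a-F_{a-1})T_a=rf\sum_aF_ax_a .$$

Fix a value of the vector $(x_a)$, and let $L$ be the corresponding backlog. Let $\underline\theta$ be the smallest $\theta$ in the last $T_1$ frames. Over the first $x_a$ frames of the current busy period of $Q_a$, the variables $rf-N_{\nu'}$ sum to at least $fx_a\underline\theta\sqrt{F_a}$. These sets of frames are disjoint for different $a$. By (17) and the Chernoff bound, the fixed value has probability at most
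$$\prod_a\exp\left(-(1-o(1))\frac{fx_aF_a\underline\theta^2}{2v}\right)=\exp\left(-(1-o(1))\frac{\underline\theta^2L}{2rv}\right).\tag{18}$$

For $y\ge1$, at most $(Ky)^{a_0}$ vectors have $L\le yf$. We always have $\underline\theta\ge c\delta$. If $j<k$ and $L\le\tau^{0.9}$, then $fT_1=o(t)$, so $\underline\theta=(1-o(1))\frac3{2\omega}\delta_{i(j)}(\nu f)$. By (14),
$$\left(\frac3{2\omega}\right)^2\frac{\delta_i^2\ell_i}{2rv}=\frac{1+\gamma}3\log\tau .$$
Summing (18) and using $f\delta^2\to\infty$, we obtain for $j<k$
$$\mathbb E\left[e^{L_j(\nu)/f};\ L_j(\nu)>\ell_{i(j)}(\nu f)\right]\le\tau^{-(1+\gamma)/3+o(1)}\le\tau^{-1/3}.\tag{19}$$
The same summation shows that $L_k(\bar\nu)=0$ with probability $1-o(1)$.

*Step 3: the impulse-response.* The source encodes its message with a Reed–Solomon code. Each code symbol, together with its index, forms a *chunk* of $f$ bits. One index is reserved for dummy chunks. The source uses at most $bt$ chunks, so an index needs $O(\log(bt))=O(\tau^{1/3})$ bits. This is a fraction $o(\delta)$ of a chunk, and the remaining bits give a large enough field. This is the only place where the restriction on $k$ is needed beyond $\tau\to\infty$.

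Each relay keeps a pool of the real chunks that it has completely decoded. When an outgoing plane needs bits beyond its current chunk, it takes another chunk from the pool, or a dummy if the pool is empty.

Let $D_j(\nu)$ be the volume of real chunks decoded by node $j$ by the end of frame $\nu$. Let $A_j(\nu',\nu)$ be the volume admitted by link $j$ in frames $\nu'+1,\dots,\nu$. Both are measured in packets.

For $j\ge2$, let $\nu'+1\le\nu$ be the last frame in which link $j$ took a dummy. Such a frame exists, since the pool starts empty. By then the link had taken real chunks of volume $D_{j-1}(\nu')$. The chunks taken in later frames are real and have volume at least $A_j(\nu',\nu)-2f$. The chunks taken but not completely decoded have volume at most $L_j(\nu)+2f$. Hence
$$D_j(\nu)\ge\min_{0\le\nu'\le\nu}\big\{D_{j-1}(\nu')+A_j(\nu',\nu)-L_j(\nu)-4f\big\}.$$
Likewise $D_1(\nu)\ge A_1(0,\nu)-L_1(\nu)-4f$. Each coded link thus has an impulse-response, as a lower bound, in the sense of [1].

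*Step 4: the convolution.* Iterating the last inequality gives a minimum over sequences $0=\nu_0\le\dots\le\nu_k=\bar\nu$. Let $\Xi$ be the maximum over these sequences of
$$\sum_{j<k}L_j(\nu_j)\,\mathbf 1\{L_j(\nu_j)>\ell_{i(j)}(\nu_jf)\}.$$
We sum over the set of links with a nonzero term and over their frames. The independence of the links, (19), and $\bar\nu\le k\tau^{1/3}$ give
$$\mathbb E\,e^{\Xi/f}\le\sum_{m=0}^{k-1}\binom{k-1}m\binom{\bar\nu+m}m\tau^{-m/3}\le2^k\exp\big((\bar\nu+k)\tau^{-1/3}\big)\le e^{3k}.$$
With probability at least $1-\varepsilon$, we therefore have both $\Xi\le Kkf=o(t\delta)$ and $L_k(\bar\nu)=0$.

Since $\delta_i$ is increasing, $f\delta_i((\nu-1)f)\le V_i((\nu-1)f)-V_i(\nu f)$. Apart from $\Xi$, rounding, and the terms $4f$, the redundancy and backlog of link $j<k$ thus cost at most
$$V_{i(j)}(\nu_{j-1}f)-V_{i(j)}(\nu_jf)+\ell_{i(j)}(\nu_jf)=V_{i(j)}(\nu_{j-1}f)-V_{i(j+1)}(\nu_jf).$$
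These costs telescope. Link $k$ costs at most $\gamma\delta t$, and all the other terms total $o(t\delta)$. Consequently
$$D_k(\bar\nu)\ge rt-V_{i(1)}(0)-\gamma\delta t-o(t\delta),$$
where
$$V_{i(1)}(0)\le(1+6\gamma)^{1/3}(1+\gamma)\,\omega^{2/3}\Delta^* .$$

The delivered chunks are distinct. The Reed–Solomon code therefore recovers a message whose volume is this lower bound, less $o(t\delta)$ for the indices. Using (16) and letting $\gamma\to0$ completes the proof. $\square$

The proof also measures the gain from unequal protection. A single group gives $\omega=3/2$, and hence a bound larger than $\Delta^*$ by the factor $(3/2)^{2/3}\approx1.31$.

## V. Application: Single-Hop vs. Multi-Hop

Consider the routing question from [1]. A source can use either a direct link of rate $r-x$, with $0<x<r$, or a path of $k$ hops. With acknowledgments, the path reaches the direct rate at a time of order $k/x^2$. Without them, the relevant time scale is
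$$t^*=k\,\max\left\{\frac1{x^2},\ \min\left\{\frac1{x^3},\ \frac1{bx^4}\right\}\right\}.$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $k\ge Kbx$ for a sufficiently large $K$. Then $\lambda_t\ge r-x$ requires $t\ge ct^*$, and it holds whenever $t\ge Kt^*\log^2t$.*

*Proof.* By Theorem 1, the condition $cG\le x$ is necessary. The assumption on $k$ then prevents $k/b$ from attaining the minimum in (1), and solving for $\tau$ gives the first claim. The condition $KG\sqrt{\log t}\le x$ is sufficient, which gives the second. $\square$

Up to logarithmic factors, missing acknowledgments do not delay the crossover on such paths when $x\ge b^{-1/2}$. They delay it by a factor $1/(bx^2)$ when $1/b\le x\le b^{-1/2}$, and by a factor $1/x$ when $x\le1/b$. These penalties hold for all codes, however their headers are represented.

## VI. Conclusions

We have bounded the Shannon capacity of an erasure line without feedback as a function of time, number of hops, and packet size. The $(\min,+)$ convolution of the link states gives the right order of loss, up to logarithmic factors, only for packets of at least about $\min\{t/k,\sqrt{kt}\}$ bits. For short packets the loss is given by (2), up to a factor $1+1/(2b)$. A convolution is useful there too, but its impulse-responses must include the undecoded data.

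Some gaps remain. Theorem 1 leaves a factor $\sqrt{\log t}$. Theorem 2 does not give the exact constant for a fixed packet size, and its code requires $t\ge k\log^3k$. Finally, our erasures are independent across links, so the correlations that Aloha and CSMA/CA create among the hops of a path are not covered.
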